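# The approximability of genotype phasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the genotype phasing problem we are given $n$ genotypes of length $k$, each the sum of two unknown binary haplotypes, and we wish to recover the haplotypes. The standard criteria are parsimony, entropy and likelihood.

We show that, under all three criteria, no polynomial-time algorithm is substantially better in the worst case than phasing each distinct genotype arbitrarily, unless P = NP. In particular, pure parsimony haplotyping is NP-hard to approximate within $n^{1/2-\varepsilon}$. This matches the trivial ratio $O(\sqrt n)$. The best previous lower bound was APX-hardness.

We then consider the case $k=O(\log n)$, in which all haplotypes can be listed. Here Halperin and Karp showed that a greedy algorithm attains half of the optimal concentration, up to an additive $O(n)$. We prove that the factor $1/2$ is optimal, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Without these assumptions, we show that a constant additive error for entropy or normalized log-likelihood, and a constant ratio for parsimony, are NP-hard to achieve. Under the Exponential Time Hypothesis the additive error must be $\Omega(\log n/\log\log n)$.

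Finally, for genotypes with at most $a$ heterozygous sites, we show that parsimony is NP-hard to approximate within $2^{\Omega(a)}$. The known ratio is $2^{a-1}$.

## 1. Introduction

A diploid organism carries two copies of each chromosome. A genotyping experiment reports the two values present at each site, but not which values lie on the same copy. Recovering the two copies, or haplotypes, of every individual in a sample is called *phasing*. Unrelated individuals tend to share haplotypes, so one looks for an explanation of the sample in which haplotypes are reused as much as possible.

There are three standard ways to make this precise. One may minimize the number of distinct haplotypes [9], minimize the entropy of their distribution [8,11], or look for the haplotype frequencies of maximum likelihood, as the EM algorithm attempts to do [5].

When each observation hides a *single* object, the entropy criterion behaves very well. Halperin and Karp [11] proved that the greedy algorithm solves minimum-entropy set cover within an additive constant. Cardinal, Fiorini and Joret [3] showed that the best possible constant is $\log e$. A genotype hides *two* objects, and for this case the guarantee of [11] is much weaker. For $n$ genotypes of length $k=O(\log n)$, the greedy algorithm obtains about half of the optimal *concentration*, which measures the entropy saved by reusing haplotypes. It has not been known whether this loss is necessary.

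The gap for parsimony is wider. Lancia, Pinotti and Rizzi [18] proved that the problem is APX-hard, and this was extended to restricted instances in [14,22]. The general upper bounds of [18] are the trivial $O(\sqrt n)$, and $2^{a-1}$ for genotypes with at most $a$ heterozygous sites. For likelihood, Halperin and Hazan [10] gave a polynomial-time algorithm for short haplotypes with missing data and showed that the problem for genotypes is NP-hard.

In this paper we show that the weak guarantees above are essentially the right ones. For genotypes of unrestricted length, a short product construction gives the threshold $n^{1/2}$ for parsimony, together with the threshold 2 for entropy and negative log-likelihood (Theorem 1).

That construction relies on the hardness of finding even one useful haplotype. Most of the paper concerns short genotypes, where this task is easy and the difficulty has to come from the pairing. We show that the factor $1/2$ of Halperin and Karp is optimal (Theorem 2). This is the only result that uses the Unique Games Conjecture [16], a proof of which has recently been released [20]. We also show that the additive error for entropy and normalized log-likelihood is unbounded, and almost logarithmic under the Exponential Time Hypothesis (Theorem 3). Thus the additive guarantee for set cover does not survive the passage from one hidden object to two.

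Finally, we show that the exponential dependence on $a$ in [18] is necessary (Theorem 4). All our results concern worst-case samples. They do not rule out good algorithms for samples drawn from a population model.

## 2. The genotype phasing problem

All logarithms are to base 2, and $0\log0=0$. A *haplotype* is a vector in $\{0,1\}^k$ and a *genotype* is a vector in $\{0,1,2\}^k$. Two haplotypes $h,h'$ *explain* $g$ if $h+h'=g$ over the integers. A heterozygous site is therefore written as 1, whereas [11] writes it as 2. We say that $h$ is *compatible* with $g$ if $g-h\in\{0,1\}^k$.

A *cover* $f$ of $g_1,\dots,g_n$ assigns to each $g_i$ a pair that explains it. Let $COV(h,f)$ be the number of times $h$ occurs among these $2n$ haplotypes, and let $SIZE(f)$ be the number of distinct haplotypes that occur. The concentration and the entropy of $f$ are

$$CON(f)=\sum_h COV(h,f)\log COV(h,f),\qquad ENT(f)=\log(2n)-\frac{CON(f)}{2n}.$$

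Thus $ENT(f)$ is the entropy of the distribution $p_f(h)=COV(h,f)/2n$.

**Definition 1.** The parsimony phasing problem.
*Input:* Genotypes $g_1,\dots,g_n$.
*Output:* A cover $f$.
*Goal:* Minimize $SIZE(f)$.

**Definition 2.** The minimum entropy phasing problem.
*Input:* Genotypes $g_1,\dots,g_n$.
*Output:* A cover $f$.
*Goal:* Minimize $ENT(f)$ or, equivalently, maximize $CON(f)$.

A star denotes the optimal value of an objective, as in $SIZE^*$.

## 3. The random mating model

Suppose that every individual draws two haplotypes independently from a distribution $p$. The probability of genotype $g$ is then $(p*p)(g)=\sum_{h+h'=g}p(h)p(h')$, where the sum is over ordered pairs. Put

$$LOSS(p)=-\frac1{2n}\sum_{i=1}^n\log\,(p*p)(g_i).$$

The likelihood of the sample is $2^{-2n\cdot LOSS(p)}$, so an additive error of $A$ in the loss is a factor of $2^{2An}$ in the likelihood.

**Definition 3.** The maximum likelihood frequency problem.
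*Input:* Genotypes $g_1,\dots,g_n$.
*Output:* A distribution $p$ on haplotypes.
*Goal:* Minimize $LOSS(p)$.

Call a cover *consistent* if it gives the same pair to equal genotypes. Such a cover is trivial to find.

**Lemma 1.** *We have $LOSS^*\le ENT^*\le\log SIZE^*$. Every consistent cover $f$ satisfies*

$$SIZE(f)\le2\sqrt n\cdot SIZE^*,\qquad ENT(f)\le2\,ENT^*+1,\qquad LOSS(p_f)\le 2\,LOSS^*+1 .$$

**Proof.** If a cover $f$ assigns $(h,h')$ to $g_i$, then $(p_f*p_f)(g_i)\ge p_f(h)p_f(h')$. Hence $LOSS(p_f)\le ENT(f)\le\log SIZE(f)$, which gives the first assertion.

Let $H$ be the entropy of the empirical distribution of the genotypes. Gibbs' inequality gives $H\le2\,LOSS^*$. In a consistent cover, a haplotype is determined by its genotype and one more bit, so $ENT(f)\le H+1$. This proves the last two bounds. Finally, if there are $n'$ distinct genotypes, then $SIZE(f)\le2n'$ and $SIZE^*\ge\sqrt{n'}$. □

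By Lemma 1, a reduction that separates small $SIZE^*$ from large $LOSS^*$ applies to all three problems at once.

## 4. The complexity of phasing

We first show that the ratios in Lemma 1 are essentially optimal.

**Theorem 1.** *For every $0<\varepsilon<1/4$, it is NP-hard to distinguish instances with $SIZE^*\le n^{1/2+\varepsilon}$ from instances with $LOSS^*\ge(1-\varepsilon)\log n$. Consequently, for every $\varepsilon>0$, it is NP-hard to approximate $SIZE^*$ within a factor $n^{1/2-\varepsilon}$, or $ENT^*$ or $LOSS^*$ within a factor $2-\varepsilon$.*

**Proof.** Let $\Gamma$ be a graph on $N$ vertices, with chromatic number $\chi$ and independence number $\alpha$. By the theorem of Feige and Kilian [7], as derandomized by Zuckerman [23], it is NP-hard to distinguish $\chi\le N^\varepsilon$ from $\alpha\le N^{\varepsilon}$.

For each vertex $v$, let $g_v\in\{0,1,2\}^N$ equal 2 at $v$, 0 at the neighbors of $v$, and 1 elsewhere. For any haplotype $h$, the vertices $v$ for which $h$ is compatible with $g_v$ form an independent set. Conversely, the indicator vector of an independent set is compatible with $g_v$ for each member $v$. Our instance consists of all $n=N^2$ concatenations $(g_u,g_v)$.

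Suppose that $\chi\le N^\varepsilon$. Let $c_v$ be the indicator vector of the color class of $v$, and let $b_v=g_v-c_v$. Then

$$(g_u,g_v)=(c_u,b_v)+(b_u,c_v).$$

There are $\chi$ distinct vectors $c_v$ and at most $N$ distinct vectors $b_v$. Hence $SIZE^*\le2\chi N\le n^{1/2+\varepsilon}$ for large $N$.

Suppose that $\alpha\le N^\varepsilon$. Then every haplotype is compatible with at most $\alpha^2\le n^\varepsilon$ genotypes. Given $p$, let $P_i$ be the total probability of the haplotypes compatible with the $i$th genotype. That genotype has probability at most $P_i^2$, and $\sum_iP_i\le n^\varepsilon$. By Jensen's inequality,

$$LOSS(p)\ge-\frac1n\sum_i\log P_i\ge(1-\varepsilon)\log n.\qquad\square$$

The vectors $g_v$ come from the proof of Theorem 4 in [11], which adapts a construction of Sharan. By themselves they give the factor 2 for entropy and loss, much as in [2]. They give no large gap for parsimony, since each genotype needs a private haplotype $b_v$. The concatenation allows both haplotypes of every genotype to be reused.

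### 4.1. From games to short genotypes

When $k=O(\log n)$, a haplotype is too short to hold a solution to a hard problem. We will instead let haplotypes hold the answers of two provers.

A *difference game* has a finite set $W$ of questions, parameters $\ell$ and $q$, and a distribution on triples $(w,w',Z)$. Each of $w$ and $w'$ is uniformly distributed on $W$, and $Z$ is a set of $q$ vectors in $\{-1,0,1\}^\ell$. The *value* of the game is the maximum of

$$\Pr[\varphi(w)-\psi(w')\in Z]$$

over all strategies $\varphi,\psi:W\to\{0,1\}^\ell$. Shared or private randomness does not increase the value. We say that maps $\lambda_1,\dots,\lambda_q:W\to\{0,1\}^\ell$ *exhaust* a triple if

$$\{\lambda_b(w)-\lambda_b(w'):1\le b\le q\}=Z.$$

This is a covering form of completeness, in the spirit of the zero-knowledge reductions of [6,7].

We repeat the game $t$ times and hide each repetition among dummy questions, as in Khot's smooth label cover [15]. Fix integers $t$ and $r$. A *vertex* is a $t\times r$ array of questions. We keep two disjoint copies of the set of vertices, called left and right, each of size $M=|W|^{tr}$. A *label* is a $t\times r$ array of strings in $\{0,1\}^\ell$, and $\Omega$ is the set of labels.

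A random *test* $(u,v,\mathbf Z)$, with $u$ on the left and $v$ on the right, is generated as follows. All choices are independent.

1. In each row, choose one *active* cell uniformly. Let $I$ be the set of active cells.
2. In each inactive cell, give $u$ and $v$ the same uniformly random question.
3. For each row $j$, draw a triple $(w_j,w'_j,Z_j)$. Put $w_j$ in the active cell of $u$, and $w'_j$ in that of $v$.
4. Let $\mathbf Z$ consist of the $q^t$ arrays that vanish outside $I$ and have a member of $Z_j$ in the active cell of row $j$, for every $j$.

Observe that $u$ is uniform and independent of $I$, and that the same holds for $v$.

To record vertices inside haplotypes we use a standard universal family of short tags.

**Lemma 2.** *For a set $V$ with $|V|\ge2$, one can compute in polynomial time binary tags $\tau_v$, $v\in V$, of length $O(\log|V|)$ with the following property. For all disjoint $S,T\subseteq V$ with $|S|+|T|\le4$, some coordinate of the tags is 1 on $S$ and 0 on $T$.*

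**Proof.** There are $O(|V|^4)$ pairs $(S,T)$, and a random coordinate serves each with probability at least $1/16$. By the method of conditional expectations, we can repeatedly add a coordinate that serves at least $1/16$ of the remaining pairs. □

Take such tags for the $2M$ vertices. For a left vertex $u$, a right vertex $v$, labels $x,y$ and an array $z$ with entries in $\{-1,0,1\}^\ell$, define

$$[u,x]=(\tau_u,\,x),\qquad[v,y]=(\tau_v,\,\mathbf 1-y),\qquad g(u,v,z)=(\tau_u+\tau_v,\ \mathbf 1+z).$$

The haplotypes $[u,x]$ and $[v,y]$ explain $g(u,v,z)$ exactly when $x-y=z$. In both of our games $\ell=O(\log|W|)$, and our instances will have $n\ge M$. Therefore $k=\ell tr+O(\log M)\le C\log n$ for an absolute constant $C$. We call an instance *short* if $k\le C\log n$.

**Lemma 3.** *Given $\lambda_1,\dots,\lambda_q$, there is a set of at most $2Mq^t$ haplotypes with the following property. If all $t$ triples of a test $(u,v,\mathbf Z)$ are exhausted, then each $g(u,v,z)$ with $z\in\mathbf Z$ is explained by two members of the set.*

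**Proof.** For $\mathbf b=(b_1,\dots,b_t)$, let $x^{\mathbf b}(u)$ be the label obtained by applying $\lambda_{b_j}$ to every cell in row $j$ of $u$, for each $j$. As $\mathbf b$ varies, $x^{\mathbf b}(u)-x^{\mathbf b}(v)$ runs through $\mathbf Z$. Take all the haplotypes $[u,x^{\mathbf b}(u)]$ and $[v,x^{\mathbf b}(v)]$. □

A cover may also use haplotypes that are not of the intended form. The next lemma lets us treat them as if they were. A *left name* is a pair $(u,x)$ of a left vertex and a label. A *right name* is defined in the same way.

**Lemma 4.** *Every haplotype can be given one left name and one right name so that the following holds. Whenever two haplotypes explain $g(u,v,z)$, one has left name $(u,x)$ and the other has right name $(v,y)$, for some $x,y$ with $x-y=z$.*

**Proof.** Write a haplotype as $(\sigma,x)$, where $\sigma$ is the tag part. Choose a pair $(u_\sigma,v_\sigma)$ such that $\sigma$ is compatible with $\tau_{u_\sigma}+\tau_{v_\sigma}$, or an arbitrary pair if there is none. The two names are $(u_\sigma,x)$ and $(v_\sigma,\mathbf 1-x)$.

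Suppose that $(\sigma,x)+(\sigma',x')=g(u,v,z)$. Then $u_\sigma=u$ or $v_\sigma=v$. Otherwise some coordinate would be 1 on $\{u,v\}$ and 0 on $\{u_\sigma,v_\sigma\}$, and $\sigma$ could not be compatible with both sums. The same is true of $\sigma'$.

We cannot have both $v_\sigma\ne v$ and $v_{\sigma'}\ne v$. In that case $u_\sigma=u_{\sigma'}=u$, and there is a coordinate that is 1 on $\{u,v_\sigma,v_{\sigma'}\}$ and 0 on $v$. In this coordinate $\sigma+\sigma'$ equals 2, while $\tau_u+\tau_v$ equals 1. Symmetrically, we cannot have both $u_\sigma\ne u$ and $u_{\sigma'}\ne u$.

Hence, after exchanging the two haplotypes if necessary, $u_\sigma=u$ and $v_{\sigma'}=v$. Finally, $x-(\mathbf 1-x')=z$. □

### 4.2. The greedy algorithm is optimal

The greedy algorithm repeatedly finds a haplotype compatible with the largest number of uncovered genotypes, and uses it in all of them. On short instances it runs in polynomial time and has concentration at least $CON^*/2-O(n)$ [11, Theorem 5]. It makes no attempt to reuse the second haplotype of a genotype. We now prove that in the worst case nothing can be gained by trying.

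**Theorem 2.** *Assume the Unique Games Conjecture, and let $\varepsilon>0$ and $A$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, on every short instance, a cover of concentration at least $(1/2+\varepsilon)\,CON^*-An$.*

In the instances we construct, haplotypes compatible with more than $O(d)$ genotypes have a negligible effect, where $d$ is a large constant. In the positive case, both haplotypes of a typical genotype can be used about $d$ times. In the negative case, only one of them can.

We start from the following theorem of Khot, Kindler, Mossel and O'Donnell [17, Corollary 13]. Assume the Unique Games Conjecture, fix $0<\eta<1$, and let $q$ be a sufficiently large constant. Given a system of equations $X_i-X_{i'}=c_0$ over $\mathbb Z_q$, with $i\ne i'$, it is NP-hard to distinguish between two cases:

- (Positive) Some assignment satisfies at least a $1-\eta$ fraction of the equations.
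- (Negative) Every assignment satisfies at most a $q^{-\eta/3}$ fraction of the equations.

The exponent in [17] is $\eta/(2-\eta)$. The slack absorbs the usual replacement of weights by repetitions and the removal of trivial equations.

Call $Z$ a *matching* if each string $x$ has at most one $y$ with $x-y\in Z$, and each $y$ has at most one such $x$.

**Lemma 5.** *Let $q=2^m$. From such a system one can construct in polynomial time a difference game, with $\ell=O(m)$ and $|W|\ge q$, in which every $Z$ is a matching of size $q$. In the positive case, some $q$ maps exhaust a random triple with probability at least $1-\eta$. In the negative case, the value is at most $8q^{-\eta/3}$.*

**Proof.** For $b\in\mathbb Z_q$, let $\mathrm{enc}(b)$ be the binary expansion of $b$, followed by its tag from Lemma 2 applied to $\mathbb Z_q$. For any string $x$, let $\mathrm{dec}(x)$ be the number given by its first $m$ bits. For $c\ne0$ put

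$$Z_c=\{\mathrm{enc}(b+c)-\mathrm{enc}(b):b\in\mathbb Z_q\}.$$

Since $\mathrm{dec}$ is linear, $x-y\in Z_c$ implies $\mathrm{dec}(x)-\mathrm{dec}(y)=c$ in $\mathbb Z_q$.

For $b\ne b'$, the sets $\{b+c,b'\}$ and $\{b,b'+c\}$ are disjoint. Hence in some coordinate the vector indexed by $b$ is $+1$ and the vector indexed by $b'$ is $-1$. It follows that $Z_c$ is a matching of size $q$.

A question is a pair $(o,j)$, where $o$ is an occurrence of a variable $X_i$ in the system and $j\in\mathbb Z_q$. It stands for the quantity $X_i+j$. To draw a triple:

1. Choose a random equation, reverse it with probability $1/2$, and write the result as $X_i-X_{i'}=c_0$.
2. Independently choose uniform occurrences $o$ of $X_i$ and $o'$ of $X_{i'}$, a uniform $j$, and a uniform $c\ne0$.
3. Output $((o,j),(o',j'),Z_c)$, where $j'=c_0+j-c$.

Both questions are uniform. Given an assignment, put $\lambda_b(o,j)=\mathrm{enc}(X_i+j+b)$. These maps exhaust the triple whenever the chosen equation is satisfied.

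Conversely, take strategies that win with probability $s$. For each variable, independently choose an occurrence $o$, a shift $j$ and one of the two provers. Give the variable the value $\mathrm{dec}(x)-j$, where $x$ is that prover's answer to $(o,j)$.

Consider a random equation, oriented as in step 1. With probability $\frac14(1-\frac1q)\ge\frac18$, its first variable uses the first prover, its second variable uses the second prover, and $c_0+j-j'\ne0$. Conditioned on this event, the questions and $c=c_0+j-j'$ are distributed as in the game, and winning answers satisfy the equation. Hence some assignment satisfies at least an $s/8$ fraction of the equations. □

A cover may use a whole list of labels at each vertex. Choosing a random member from lists of size $L$ shows only that the expected number of matched pairs is at most $L^2$ times the value. This is useless here, since the intended lists already have size $q^t$. The dummy cells give a bound that is nearly linear in $L$.

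**Lemma 6.** *Consider a game of value at most $s$ in which every $Z$ is a matching, and let $t$ be even. Let $A_u,B_v\subseteq\Omega$ be lists of size at most $L$ at the left and right vertices. For a random test,*

$$\mathbb E\,\bigl|\{(x,y)\in A_u\times B_v:x-y\in\mathbf Z\}\bigr|\le L\left(2^{t+1}\Bigl(\frac{\log L}{r}\Bigr)^{t/2}+2ts\right).$$

**Proof.** Fix an order of the cells, and let $x$ belong to a list. Call a cell a *turn* of $x$ if, among the members of the list that agree with $x$ on all earlier cells, at most half agree with $x$ on this cell too. A label has at most $\log L$ turns. If two members of a list differ in just one cell, then this cell is a turn of at least one of them.

Since $I$ is independent of $u$, the probability that at least $t/2$ active cells are turns of a given $x\in A_u$ is at most $2^t(\log L/r)^{t/2}$. The same holds for a given $y\in B_v$. In any test, each label belongs to at most one matched pair. So the pairs in which $x$ or $y$ has at least $t/2$ active turns contribute at most the first term.

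Every other matched pair has an active cell that is a turn of neither label. Let $N_j$ be the number of matched pairs for which the active cell $\iota$ of row $j$ has this property. It suffices to show that $\mathbb E N_j\le2Ls$.

Condition on $I$, on the inactive questions, and on the triples of the other rows. What remains is one round of the original game, in which the first prover knows $u$ and the second knows $v$. Each prover discards the labels for which $\iota$ is a turn.

The *key* of $y\in B_v$ is its restriction to the cells other than $\iota$. The key of $x\in A_u$ is the restriction to those cells that a label matched with $x$ would have. This is determined by $x$ and the conditioning, and $x$ is discarded if no such restriction exists. Two labels of one list with the same key agree outside $\iota$. Hence the remaining labels of each list have distinct keys.

The provers now use a shared random order of all possible keys, as in [1]. Each selects the label with the earliest key, if there is one, and answers with its entry in cell $\iota$. The two labels of a pair counted by $N_j$ have the same key, so they are both selected with probability at least $1/(2L)$. In that case the provers win. These events are disjoint for different pairs, and therefore $\mathbb E N_j/(2L)\le s$. □

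We now sample a sparse instance. Random sparsification is a standard way to obtain hardness for bounded degree, see e.g. [19]. Here we sample individual genotypes, and not whole tests.

Fix $0<\gamma<1/10$, an even integer $t\ge2+8/\gamma$, and $\eta=\gamma/(2t)$. Let $m$ be a constant that is sufficiently large in terms of these, and put

$$q=2^m,\qquad r=m^2,\qquad d=m^{t/2-1},\qquad\Lambda=m^4,\qquad L=dq^t,\qquad n=ML .$$

Then $\Lambda\le d^\gamma$, $\log L\le2tm$ and $\log|\Omega|=O(tm^3)$. The instance consists of $n$ independent samples $g(u,v,z)$, where $(u,v,\mathbf Z)$ is a random test for the game of Lemma 5 and $z$ is uniform in $\mathbf Z$. It is short and has polynomial size.

**Lemma 7.** *In the positive case, $CON^*\ge2(1-\gamma)n(\log d-1)$ with probability at least $0.9$.*

**Proof.** Lemma 3 gives at most $2n/d$ haplotypes that explain each sample with probability at least $1-t\eta=1-\gamma/2$. By Hoeffding's inequality, with probability at least $0.9$ they explain $n'\ge(1-\gamma)n$ samples. By convexity, these samples alone give concentration at least $2n'\log(n'd/n)$. Covering the other samples does not decrease the concentration. □

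**Lemma 8.** *In the negative case, $CON^*\le(1+3\gamma)n\log d+7n$ with probability at least $0.8$.*

**Proof.** We first show that each of two properties holds with probability at least $0.9$. Say that a set $\mathcal A$ of left names and a set $\mathcal B$ of right names *capture* the sample $g(u,v,z)$ if $z=x-y$ for some $(u,x)\in\mathcal A$ and $(v,y)\in\mathcal B$.

*Property 1. No two such sets, each of size at most $n/\Lambda$, capture more than $2\gamma n$ samples.*

Fix $\mathcal A$ and $\mathcal B$. On each side, at most a $1/\Lambda$ fraction of the vertices occur in more than $L$ of the chosen names. Empty the lists at these vertices and apply Lemma 6. A sample is captured with probability at most

$$\frac2\Lambda+\frac{L}{q^t}\left(2^{t+1}\Bigl(\frac{2t}m\Bigr)^{t/2}+16t\,2^{-\eta m/3}\right).$$

Since $L/q^t=m^{t/2-1}$, this is at most $\gamma$ for large $m$. By Hoeffding's inequality, more than $2\gamma n$ samples are captured with probability at most $e^{-2\gamma^2n}$. The number of choices of $(\mathcal A,\mathcal B)$ is at most

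$$\Bigl(\frac{eM|\Omega|\Lambda}{n}\Bigr)^{2n/\Lambda}\le(e|\Omega|)^{2n/\Lambda}=e^{O(tn/m)}.$$

The union bound gives the property.

Next, for a left name $(u,x)$, let $\Delta$ be the number of samples $g(u,v,z)$ at $u$ with $x-z\in\Omega$. For a right name $(v,y)$, let $\Delta$ be the number of samples at $v$ with $y+z\in\Omega$.

*Property 2. The sum of $\Delta^2$ over all names with $\Delta>6d$ is at most $n$.*

In any test, at most one $z\in\mathbf Z$ qualifies for a given label. So each $\Delta$ is binomial with mean at most $n/(Mq^t)=d$, and $\Pr[\Delta=j]\le(ed/j)^j\le2^{-j}$ for $j>6d$. The sum in question therefore has expectation at most $2M|\Omega|\sum_{j>6d}j^22^{-j}$. Since $d\ge m^4$, this is less than $n/10$ for large $m$. Markov's inequality gives the property.

Assume both properties, and let $f$ be any cover. Lemma 4 orders the pair of each sample and supplies a left name and a right name. Let $a_i$ be the number of samples that receive the same left name as sample $i$. Define $b_i$ in the same way for right names.

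If a haplotype occurs $\alpha$ times in first position and $\beta$ times in second position, then

$$(\alpha+\beta)\log(\alpha+\beta)\le\alpha\log\alpha+\beta\log\beta+\alpha+\beta .$$

Equal haplotypes have equal names, and so

$$CON(f)\le2n+\sum_{i=1}^n(\log a_i+\log b_i).$$

A name is received by at most $\Delta$ samples. By Property 2, the terms $\log a_i$ and $\log b_i$ that exceed $\log(6d)$ sum to at most $n$.

On each side, at most $n/\Lambda$ names are received $\Lambda$ or more times. By Property 1, $\min(a_i,b_i)<\Lambda$ for all but $2\gamma n$ samples. Hence

$$CON(f)\le3n+n\bigl(\log(6d)+\log\Lambda\bigr)+2\gamma n\log(6d)\le(1+3\gamma)n\log d+7n.\qquad\square$$

**Proof of Theorem 2.** Choose $\gamma$ so that $(1+2\varepsilon)(1-\gamma)>1+3\gamma$. Then choose $m$, and with it $d$, so large that

$$(1+2\varepsilon)(1-\gamma)(\log d-1)-A>(1+3\gamma)\log d+7 .$$

By Lemmas 7 and 8, the concentration returned by the supposed algorithm distinguishes the two cases with probability at least $0.8$. □

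### 4.3. Additive error and parsimony for short genotypes

The previous reduction leaves a constant fraction of the genotypes to be covered arbitrarily, which is too costly for parsimony. We now give a deterministic reduction in which the intended haplotypes explain every genotype. It applies to all three problems and does not use unique games. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT on $m$ variables cannot be solved in time $2^{o(m)}$.

**Theorem 3.** *On short instances, it is NP-hard to approximate $SIZE^*$ within any constant factor, or $ENT^*$ or $LOSS^*$ within any additive constant. Moreover, there is a constant $c>0$ such that, under ETH, no polynomial-time algorithm approximates $SIZE^*$ on short instances within a factor $n^{c/\log\log n}$, or $ENT^*$ or $LOSS^*$ within an additive error $c\log n/\log\log n$.*

Every cover has entropy at most $\log(2n)$, so the additive bound is tight up to a factor $O(\log\log n)$. We do not know whether this factor can be removed.

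There is a constant $\gamma_0>0$ for which it is NP-hard to distinguish between the following two cases for a 5-regular graph [6]:

- (Positive) The graph is 3-colorable.
- (Negative) Every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic.

Let $(V,E)$ be such a graph, with $N$ vertices. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$, and let $T=\{e_i-e_j:i\ne j\}$. We define a difference game with $W=V\times\{1,2,3\}$ and $\ell=q=6$. Its triple is uniform among the following $21N$ triples:

$$\bigl((a,j),(a',j),\,T\times\{0\}^3\bigr)\ \text{ for } aa'\in E,\qquad\bigl((a,j),(a,j'),\,\{0\}^3\times T\bigr)\ \text{ for } j\ne j'.$$

Here each edge is taken in both directions.

**Lemma 9.** *In the positive case, some six maps exhaust every triple. In the negative case, the value is at most $1-\gamma_0/42$.*

**Proof.** Given a proper coloring $\chi$, take $\lambda_\pi(a,j)=(e_{\pi(\chi(a))},e_{\pi(j)})$ for the six permutations $\pi$ of $\{1,2,3\}$.

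Conversely, suppose that two strategies lose with probability $\theta$. Call $a\in V$ *clean* if they win on every triple whose first question has the form $(a,j)$. At most $21\theta N$ vertices are not clean, and they meet at most a $42\theta$ fraction of the edges.

If $a$ is clean, the triples of the second kind force the answers of both provers to $(a,1),(a,2),(a,3)$ to begin with the same three bits $s(a)$. Color $a$ by the position of the bit of $s(a)$ that differs from the other two. Color all remaining vertices arbitrarily.

If $aa'$ is an edge with clean endpoints, then $s(a)-s(a')=e_i-e_j$ for some $i\ne j$. Its endpoints receive the colors $i,j$ or $j,i$, according to the common value of the third bit. Therefore $42\theta\ge\gamma_0$. □

The next lemma takes the place of Lemma 6. It allows arbitrary distributions on labels, which is what the likelihood requires. The last step of its proof is a standard use of correlated sampling, see [4,12].

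**Lemma 10.** *There are constants $r$ and $\beta>0$, depending only on $\gamma_0$, such that the following holds in the negative case. For every $t$ and every choice of probability distributions $p_u,p_v$ on $\Omega$ at the left and right vertices,*

$$\Psi:=\mathbb E_{(u,v,\mathbf Z)}\sum_{z\in\mathbf Z}\Bigl(\sum_{x-y=z}p_u(x)p_v(y)\Bigr)^{1/2}\le6\cdot2^{-\beta t}.$$

**Proof.** The game has 64 possible answers, and its value is at most $1-\gamma_0/42$. By the parallel repetition theorem [21], there is a constant $\kappa>0$ such that the provers win $t$ independent rounds, played simultaneously, with probability at most $2^{-\kappa t}$.

Choose $0<\delta<1/2$ with $H_2(\delta)+6\delta\le\kappa/4$, where $H_2$ is the binary entropy function. Put $r=\lceil2^{15/\delta}\rceil$ and $\beta=\min\{\kappa/4,\log(4/3)\}$. We use the subadditivity of the square root to split $\Psi$ into three parts.

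*Light labels.* Call a label *heavy* at a vertex if it has probability at least $64^{-t}$ there, and *light* otherwise. For fixed $z$, the label $y$ determines $x$. So the terms with light $x$ contribute at most $64^{-t}$ to the inner sum, and at most $6^t8^{-t}$ to $\Psi$. The same holds for light $y$. The total is at most $2(3/4)^t$.

*Bad tests.* Call a test *bad* if, at $u$ or at $v$, two heavy labels agree outside $I$ and differ in more than $\delta t$ cells. A vertex has at most $2^{12t}$ pairs of heavy labels. A fixed set of more than $\delta t$ cells is contained in $I$ with probability at most $r^{-\delta t}\le2^{-15t}$. A test is therefore bad with probability at most $2\cdot8^{-t}$. For each test the sum over $z$ is at most $6^t$, so the bad tests contribute at most $2(3/4)^t$.

*Heavy labels in the other tests.* Fix a test that is not bad. Divide the labels into classes $\xi$ according to their inactive cells. Labels with $x-y\in\mathbf Z$ lie in the same class. At each of $u$ and $v$, the number of heavy labels in a class is at most

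$$\sum_{j\le\delta t}\binom tj64^j\le R:=2^{\kappa t/4}.$$

Let $P(\xi)$ and $Q(\xi)$ be the probabilities of class $\xi$ under $p_u$ and $p_v$. Let $\omega(\xi)$ be the probability that $x-y\in\mathbf Z$ when $x$ and $y$ are drawn independently from $p_u$ and $p_v$ conditioned on $\xi$. Put $\omega(\xi)=0$ if $P(\xi)Q(\xi)=0$, and define

$$S=\sum_\xi\min\{P(\xi),Q(\xi)\}\,\omega(\xi).$$

Each class contains at most $R^2$ heavy pairs, and $\sum_\xi\max\{P(\xi),Q(\xi)\}\le2$. Two applications of the Cauchy–Schwarz inequality bound the contribution of the heavy pairs by

$$\sum_{\substack{x,y\text{ heavy}\\x-y\in\mathbf Z}}\sqrt{p_u(x)p_v(y)}\le R\sum_\xi\sqrt{P(\xi)Q(\xi)\,\omega(\xi)}\le R\sqrt{2S}.$$

The quantity $S$ is defined for every test, and we bound its expectation by giving a strategy for $t$ simultaneous rounds. The provers choose $I$ and the inactive questions with shared randomness. They insert their own questions to form $u$ and $v$.

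They then read a shared sequence of independent pairs $(\xi,\rho)$, where $\xi$ is a uniform class and $\rho$ is uniform in $[0,1]$. The first prover takes the first class with $\rho<P(\xi)$, and the second takes the first class with $\rho<Q(\xi)$. They both take a given class $\xi$ with probability at least $\min\{P(\xi),Q(\xi)\}/2$. Each prover privately draws a label from the conditional distribution on the chosen class and answers with its active cells.

This strategy wins with probability at least $\mathbb ES/2$, so $\mathbb ES\le2\cdot2^{-\kappa t}$. By Jensen's inequality, the third part is at most $2R\,2^{-\kappa t/2}=2\cdot2^{-\kappa t/4}$. Adding the three parts proves the lemma. □

**Proof of Theorem 3.** Take $r$ and $\beta$ from Lemma 10. A random test is uniform among $M(7r)^t$ tests, where $M=(3N)^{tr}$. The instance contains $g(u,v,z)$ for every test $(u,v,\mathbf Z)$ and every $z\in\mathbf Z$. It is short, it has $n=M(42r)^t$ genotypes, and it can be built in time polynomial in $n$. Put $K=2M6^t$.

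In the positive case, Lemmas 3 and 9 give $SIZE^*\le K$.

In the negative case, let $p$ be a distribution on haplotypes. Write the probability that a haplotype drawn from $p$ has left name $(u,x)$ as $\mu_up_u(x)$. Here $\mu$ is a distribution on left vertices and each $p_u$ is a distribution on labels. Similarly, write $\nu_vp_v(y)$ for right names. By Lemma 4,

$$(p*p)\bigl(g(u,v,z)\bigr)\le2\mu_u\nu_v\sum_{x-y=z}p_u(x)p_v(y).$$

For a uniformly random genotype of the instance, both $u$ and $v$ are uniform. Hence $-\mathbb E\log\mu_u$ and $-\mathbb E\log\nu_v$ are at least $\log M$. Jensen's inequality and Lemma 10 now give

$$LOSS(p)\ge-\frac12+\log M-\log\frac{\Psi}{6^t}\ge\log K+\beta t-5 .$$

By Lemma 1, each of $LOSS^*$, $ENT^*$ and $\log SIZE^*$ is at most $\log K$ in the positive case and at least $\log K+\beta t-5$ in the negative case. Taking $t$ to be a large constant proves the first assertion.

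For the second assertion, start from a 3SAT formula on $m$ variables, so that $N\le m^{O(1)}$, and take $t=\lceil\sqrt m\,\rceil$. Then $t\le\log n=O(t\log m)$, which gives $t=\Omega(\log n/\log\log n)$. If $c$ is small enough, a polynomial-time algorithm with one of the stated guarantees decides the formula in time $2^{O(\sqrt m\log m)}$. This contradicts ETH. □

## 5. Applications

We conclude with two restricted forms of the parsimony problem for which better guarantees have been sought.

### 5.1. Explicit lists of haplotypes

Huang, Chao and Chen [13] state an $O(\log n)$ approximation guarantee for parsimony when the candidate haplotypes are given as an explicit list, see also [14]. On a short instance, the list of all haplotypes has polynomial size. By Theorem 3, no polynomial-time algorithm has this guarantee, or any polylogarithmic one, on all inputs unless ETH fails. For randomized algorithms the same conclusion follows from the randomized version of ETH.

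### 5.2. Genotypes with few heterozygous sites

When every genotype has at most $a$ heterozygous sites, linear programming gives the ratio $2^{a-1}$ [18]. We show that this is optimal up to the constant in the exponent.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large constant $a$, it is NP-hard to approximate $SIZE^*$ within a factor $2^{ca}$ when every genotype has at most $a$ heterozygous sites.*

**Proof.** Use the instance of Theorem 3 with $t=\lfloor(a-2)/(6r)\rfloor$, but replace the tags by distinct unit vectors of length $2M$. Each genotype now has at most $2+6rt\le a$ heterozygous sites. Lemmas 3 and 10 do not depend on the tags. In particular, $SIZE^*\le K$ in the positive case.

Let $f$ be a cover in the negative case. The tag part $\tau_u+\tau_v$ of a genotype is split either into $\tau_u$ and $\tau_v$, or into $\tau_u+\tau_v$ and $0$. A haplotype with tag part $\tau_u+\tau_v$ is compatible with at most $6^t$ genotypes, since $u$ and $v$ determine the test. So if at least half of the genotypes are split in the second way, then

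$$SIZE(f)\ge\frac{n}{2\cdot6^t}=\frac K4\Bigl(\frac{7r}6\Bigr)^t\ge\frac K4\,2^{\beta t}.$$

Otherwise, let $A_u$ and $B_v$ be the lists of labels for which $f$ uses $[u,x]$ and $[v,y]$, respectively. Put $L=4\,SIZE(f)/M$. The sizes of all the lists sum to at most $SIZE(f)$, so at most a quarter of the genotypes have a list longer than $L$ at $u$ or at $v$. Hence at least a quarter of the genotypes are explained by labels from two lists of size at most $L$.

Apply Lemma 10 to the uniform distributions on the lists, with arbitrary distributions at vertices whose lists are empty. We obtain $6^t/(4L)\le\Psi\le6\cdot2^{-\beta t}$, that is,

$$SIZE(f)\ge\frac{K}{192}\,2^{\beta t}.$$

In either case the gap is at least $2^{\beta t}/192=2^{\Omega(a)}$. □

## References

[1] A.Z. Broder, On the resemblance and containment of documents, in: Proc. Compression and Complexity of Sequences, 1997, pp. 21–29.

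[2] J. Cardinal, S. Fiorini, G. Joret, Minimum entropy coloring, J. Comb. Optim. 16 (2008) 361–377.

[3] J. Cardinal, S. Fiorini, G. Joret, Tight results on minimum entropy set cover, Algorithmica 51 (2008) 49–60.

[4] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. 46th ACM Symp. on Theory of Computing, 2014, pp. 624–633.

[5] L. Excoffier, M. Slatkin, Maximum-likelihood estimation of molecular haplotype frequencies in a diploid population, Mol. Biol. Evol. 12 (1995) 921–927.

[6] U. Feige, M.M. Halldórsson, G. Kortsarz, A. Srinivasan, Approximating the domatic number, SIAM J. Comput. 32 (2002) 172–195.

[7] U. Feige, J. Kilian, Zero knowledge and the chromatic number, J. Comput. System Sci. 57 (1998) 187–199.

[8] A. Gusev, I.I. Măndoiu, B. Paşaniuc, Highly scalable genotype phasing by entropy minimization, IEEE/ACM Trans. Comput. Biol. Bioinform. 5 (2008) 252–261.

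[9] D. Gusfield, Haplotype inference by pure parsimony, in: Proc. 14th Symp. on Combinatorial Pattern Matching, 2003, pp. 144–155.

[10] E. Halperin, E. Hazan, HAPLOFREQ: estimating haplotype frequencies efficiently, J. Comput. Biol. 13 (2006) 481–500.

[11] E. Halperin, R.M. Karp, The minimum-entropy set cover problem, Theoret. Comput. Sci. 348 (2005) 240–250.

[12] T. Holenstein, Parallel repetition: simplification and the no-signaling case, Theory Comput. 5 (2009) 141–172.

[13] Y.-T. Huang, K.-M. Chao, T. Chen, An approximation algorithm for haplotype inference by maximum parsimony, J. Comput. Biol. 12 (2005) 1261–1274.

[14] L. van Iersel, J. Keijsper, S. Kelk, L. Stougie, Shorelines of islands of tractability: algorithms for parsimony and minimum perfect phylogeny haplotyping problems, IEEE/ACM Trans. Comput. Biol. Bioinform. 5 (2008) 301–312.

[15] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: Proc. 43rd IEEE Symp. on Foundations of Computer Science, 2002, pp. 23–32.

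[16] S. Khot, On the power of unique 2-prover 1-round games, in: Proc. 34th ACM Symp. on Theory of Computing, 2002, pp. 767–775.

[17] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007) 319–357.

[18] G. Lancia, M.C. Pinotti, R. Rizzi, Haplotyping populations by pure parsimony: complexity of exact and approximation algorithms, INFORMS J. Comput. 16 (2004) 348–359.

[19] E. Lee, P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, in: Proc. 15th Innovations in Theoretical Computer Science Conf., 2024.

[20] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, September 2026.

[21] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[22] R. Sharan, B.V. Halldórsson, S. Istrail, Islands of tractability for parsimony haplotyping, IEEE/ACM Trans. Comput. Biol. Bioinform. 3 (2006) 303–311.

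[23] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory Comput. 3 (2007) 103–128.
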